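\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand\x{\mathbf{x}}
\newcommand\y{\mathbf{y}}
\newcommand\z{\mathbf{z}}
\newcommand\e{\mathbf{e}}
\newcommand\g{\mathbf{g}}
\newcommand\p{\mathbf{p}}
\newcommand\vvec{\mathbf{v}}
\newcommand\I{\mathbf{I}}
\newcommand\Hvec{\mathbf{H}}
\newcommand\R{\mathbf{R}}
\newcommand\W{\mathbf{W}}
\newcommand\EE{\mathbb{E}}
\newcommand\PP{\mathbb{P}}

\title{A Short Proof of Local High-Probability Convergence\\ for Stochastic Saddle Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

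\begin{document}
\maketitle

\begin{abstract}
A saddle point can be computed from noisy derivatives by alternating a stochastic eigenvector search with a reflected stochastic gradient step. Shi, Zhang, and Du showed that, with high probability, this algorithm stays near a nondegenerate saddle point of any index and converges to it with mean square error $O(1/n)$. We give a short, self-contained proof of their theorem, based on two observations. First, the computed directions are exact eigenvectors of a matrix close to the Hessian, so their individual errors need not be estimated. Second, the squared distance from the iterate to a shrinking ball satisfies one inequality that yields the probability bound, the rate, and almost sure convergence. The proof needs no gap between the negative eigenvalues, admits a larger eigenvector tolerance, and covers every initial point in the interior of the attraction domain.
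\end{abstract}

\section{Introduction}\label{sec:intro}
The saddle points of an energy determine how a system passes between its metastable states, and they are computed in the study of chemical reactions, nucleation, and defects in materials. Some algorithms obtain them from a path joining two minima, as the string method does \cite{string}. Others move a single point uphill along the directions of lowest curvature and downhill along the rest. The dimer method \cite{dimer}, the gentlest ascent dynamics \cite{gad}, and the high-index saddle dynamics \cite{hisd} are of this kind. For the convergence of the deterministic dynamics with inexact directions, see \cite{luo,dushi,stability}.

Shi, Zhang, and Du \cite{SZD} introduced a version in which the updates use random samples of the gradient and the Hessian. Their main result \cite[Theorem 4.20]{SZD} is a local high-probability convergence theorem with an $O(1/n)$ rate. Its proof identifies the limit points of the eigenvector iteration and then propagates the error from each computed eigenvector to the next. This induction introduces the gaps between negative eigenvalues and a factorial of the index. A matrix estimate from \cite{luo} turns the error bound into a descent inequality. Finally, the iterates are confined by the method of Mertikopoulos, Hallak, Kavis, and Cevher \cite{MHKC}, which uses a cumulative noise process and two nested families of events. The later derivative-free analysis \cite{DSZZ} builds on the same eigenvector estimates, and we know of no other proof of the theorem.

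There are other ways to confine a stochastic iteration near an attractor. The shortest that we know is Kushner's \cite{kushner}, used for stochastic gradient descent by Ko and Li \cite{KoLi}: stop the squared error on leaving a ball of radius $r$, and apply a supermartingale inequality. The resulting bound on the exit probability contains the term $\|\x(0)-\x^*\|^2/r^2$, which does not vanish with the step size. It therefore does not give the conclusion of \cite{SZD}, where the probability of success tends to one from a fixed neighborhood. Lock-in estimates \cite{borkar} do give conclusions of that type, by a comparison with the limiting differential equation.

In this work we prove the whole theorem without the limit-point analysis, the induction over eigenvectors, the matrix estimate, or the cumulative noise process. For the eigenvector search, we read the stopping tests as bounds on the off-diagonal entries of the Hessian in the computed basis, and we delete those entries. For the saddle search, we apply Kushner's argument to the squared distance from a shrinking ball that contains the initial point. This quantity starts at zero, which removes the unwanted term and also starts the induction for the rate. We quote only Weyl's inequality and the convergence theorem for nonnegative supermartingales.

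The tools have precedents. Converting a residual into a perturbation of the matrix is classical backward error analysis \cite{parlett,templates}. Truncated Lyapunov functions have been used to prove almost sure convergence, for example in \cite{nguyen}. Our termination argument is a stopped form of the usual telescoping estimate, which appears for this iteration in \cite[Section 4.2]{DSZZ}. The scalar recursion for the rate goes back to Chung \cite{chung} and is also used in \cite{SZD}. Our contribution is the choice of the perturbed matrix and of the shrinking ball, and the short proof that results.

Section \ref{sec:setting} states the assumptions and the algorithm. Section \ref{sec:convergence} treats the eigenvector search and then the saddle search, and ends with the convergence theorem and its comparison with \cite{SZD}. Section \ref{sec:conclusion} contains concluding comments.

\section{Saddle point and stochastic saddle search}\label{sec:setting}
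Let $f\in C^3(\mathbb{R}^d)$, let $\nabla f(\x^*)=0$, and let $1\leqslant k\leqslant d-1$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $B_s$ for the closed ball of radius $s$ about $\x^*$. The following are Assumptions 4.1, 3.4, and 4.2 of \cite{SZD}, except that we do not require the Hessian samples to be uniformly bounded.

\begin{assumption}[Index-$k$ saddle point]\label{ass:hessian}
There are constants $\delta,M>0$ and $L>\mu>0$ such that $\nabla^2f$ is $M$-Lipschitz on $B_\delta$ and, at each point of $B_\delta$, has $k$ eigenvalues in $(-L,-\mu)$ and $d-k$ eigenvalues in $(\mu,L)$.
\end{assumption}

\begin{assumption}[Unbiased samples]\label{ass:noise}
Each sample $\omega$ is drawn independently of the past. For $\x\in B_\delta$, the sampled gradient and Hessian satisfy
\begin{align*}
\EE\,\nabla f(\x;\omega)&=\nabla f(\x), & \EE\|\nabla f(\x;\omega)-\nabla f(\x)\|^2&\leqslant\sigma^2,\\
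\EE\,\Hvec(\x;\omega)&=\nabla^2f(\x), & \EE\|\Hvec(\x;\omega)\|^2&\leqslant\sigma^2.
\end{align*}
\end{assumption}

For $\x=\x^*+\e\in B_\delta$, the identity $\nabla f(\x)=\int_0^1\nabla^2f(\x^*+s\e)\e\,\mathrm{d}s$ gives
\begin{equation}\label{eq:taylor}
\|\nabla f(\x)\|\leqslant L\|\e\|,\qquad
\|\nabla f(\x)-\nabla^2f(\x)\e\|\leqslant\frac M2\|\e\|^2.
\end{equation}
The step size is $\alpha(n)=\gamma/(n+m)$ with $\gamma>0$ and $m>1$, so that
\begin{equation}\label{eq:steps}
\sum_{n\geqslant0}\alpha(n)=\infty,\qquad \sum_{n\geqslant0}\alpha(n)^2\leqslant\frac{\gamma^2}{m-1}.
\end{equation}

\textbf{Eigenvector search.} Fix $\x$ and write $\Hvec=\nabla^2f(\x)$. Given orthonormal vectors $\vvec_1,\dots,\vvec_{j-1}$ and a unit vector $\vvec$ orthogonal to them, define the orthogonal projection
\[
\Pi_j(\vvec)=\I-\vvec\vvec^\top-\sum_{i<j}\vvec_i\vvec_i^\top .
\]
The $j$th search starts from any such vector $\vvec(0)$, which may depend on the past, and iterates
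\begin{equation}\label{eq:inner}
\g(t)=\Pi_j(\vvec(t))\Hvec(\x;\omega(t))\vvec(t),\qquad
\vvec(t+1)=\frac{\vvec(t)-\alpha(t)\g(t)}{\|\vvec(t)-\alpha(t)\g(t)\|}.
\end{equation}
This is an iteration of Oja type \cite{oja}. Its output $\vvec_j$ is the first iterate for which
\begin{equation}\label{eq:test}
\|\Pi_j(\vvec_j)\Hvec\vvec_j\|^2<L^2\epsilon_j .
\end{equation}

\begin{algorithm}[ht]
\caption{Computation of the reflection at $\x$}\label{alg:inner}
\begin{algorithmic}
\STATE Tolerance $\epsilon_\vvec>0$; $J\leftarrow\emptyset$
\FOR{$j=1,\dots,d$}
\STATE Compute $\vvec_j$ by \eqref{eq:inner}--\eqref{eq:test}, with $\epsilon_j=\epsilon_\vvec$ if $j\leqslant k$ and $\epsilon_j=\epsilon_\vvec/d$ if $j>k$
\STATE If $\vvec_j^\top\Hvec\vvec_j<0$, add $j$ to $J$
\STATE If $|J|=k$, leave the loop
\ENDFOR
\STATE Return $\R=\I-2\sum_{j\in J}\vvec_j\vvec_j^\top$
\end{algorithmic}
\end{algorithm}

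\begin{remark}\label{rem:restart}
The first $k$ searches in Algorithm \ref{alg:inner} form \cite[Algorithm 4.1]{SZD}. That paper assumes, from its Remark 4.11 onward, that their outputs are close to the unstable eigenvectors. Under this assumption the loop ends at $j=k$ and the two algorithms coincide (see Remark \ref{rem:angles}). The searches with $j>k$ implement the restart suggested in the same remark of \cite{SZD}, with a tolerance chosen by us. Including them lets one proof cover both the original algorithm under its standing assumption and the restarted algorithm without it.

Either the assumption or the restart is needed. Take $f=(x_2^2-x_1^2)/2$ with exact samples. The vector $\vvec_1=(0,1)^\top$ passes \eqref{eq:test} at every point, and reflecting in it turns \eqref{eq:outer} below into the divergent iteration $\x(n+1)=(1+\alpha(n))\x(n)$.
\end{remark}

\textbf{Saddle search.} The outer iteration \cite[Algorithm 4.2]{SZD} is
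\begin{equation}\label{eq:outer}
\x(n+1)=\x(n)-\alpha(n)\R(n)\nabla f(\x(n);\omega(n)).
\end{equation}
Here $\R(0)$ is the reflection in $k$ arbitrary orthonormal initial directions, and $\R(n)$ is the output of Algorithm \ref{alg:inner} at $\x(n)$ for $n\geqslant1$. Each $\R(n)$ is an orthogonal matrix. In practice one stops when $\|\nabla f(\x(n))\|^2<L^2\epsilon_\x$. In order to state a rate, we let the sequence continue past that time. We write $\e(n)=\x(n)-\x^*$, and we let $\mathcal{F}(n)$ be generated by all samples drawn before the gradient sample in \eqref{eq:outer}. Thus $\x(n)$ and $\R(n)$ are $\mathcal{F}(n)$-measurable.

\section{Convergence with an unknown unstable space}\label{sec:convergence}
Throughout this section, Assumptions \ref{ass:hessian} and \ref{ass:noise} hold and the tolerance satisfies
\begin{equation}\label{eq:kappa}
\kappa:=\mu-4L\sqrt{k\epsilon_\vvec}>0 .
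\end{equation}

\subsection{Stochastic eigenvector search}
The outer iteration needs two facts about Algorithm \ref{alg:inner}: it terminates, and the quadratic form of $\R\Hvec$ is positive definite.

\begin{proposition}[Termination]\label{prop:termination}
For $\x\in B_\delta$, each search \eqref{eq:inner}--\eqref{eq:test} stops after finitely many steps, almost surely.
\end{proposition}

\begin{proof}
Let $A(\z)=\z^\top(\Hvec+L\I)\z$, so that $0\leqslant A(\z)\leqslant2L\|\z\|^2$. The vector $\g(t)$ is orthogonal to $\vvec_1,\dots,\vvec_{j-1}$ and to $\vvec(t)$. Hence the iterates stay orthogonal to $\vvec_1,\dots,\vvec_{j-1}$, and the denominator in \eqref{eq:inner} is at least one. Normalization therefore cannot increase $A$, and
\[
A(\vvec(t+1))\leqslant A\big(\vvec(t)-\alpha(t)\g(t)\big)
\leqslant A(\vvec(t))-2\alpha(t)\g(t)^\top\Hvec\vvec(t)+2L\alpha(t)^2\|\g(t)\|^2 .
\]
Let $T$ be the time at which the search stops. On $\{T>t\}$, the conditional mean of $\g(t)^\top\Hvec\vvec(t)$ given the past is $\|\Pi_j(\vvec(t))\Hvec\vvec(t)\|^2\geqslant L^2\epsilon_j$, and that of $\|\g(t)\|^2$ is at most $\sigma^2$. Multiply by $\mathbf{1}_{\{T>t\}}$, take expectations, and sum over $t$. The terms in $A$ telescope, and we get
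\[
2L^2\epsilon_j\sum_{t\geqslant0}\alpha(t)\PP(T>t)\leqslant2L+2L\sigma^2\sum_{t\geqslant0}\alpha(t)^2<\infty .
\]
Since $\sum_t\alpha(t)=\infty$, this forces $\PP(T=\infty)=0$.
\end{proof}

We next use Weyl's inequality \cite{parlett}: if $\Hvec$ and $\W$ are symmetric, the $i$th smallest eigenvalues of $\Hvec$ and $\Hvec-\W$ differ by at most $\|\W\|$.

\begin{proposition}[Positivity of the reflected Hessian]\label{prop:positive}
For $\x\in B_\delta$, Algorithm \ref{alg:inner} ends with $|J|=k$, and
\[
\z^\top\R\Hvec\z\geqslant\kappa\|\z\|^2\qquad\text{for all }\z\in\mathbb{R}^d .
\]
\end{proposition}

\begin{proof}
Let $\vvec_1,\dots,\vvec_\ell$ be all the computed vectors. Complete them to an orthonormal basis, in which $\Hvec$ has entries $h_{ij}=\vvec_i^\top\Hvec\vvec_j$. The test \eqref{eq:test} says exactly that
\[
\sum_{i>j}h_{ij}^2<L^2\epsilon_j,\qquad j=1,\dots,\ell .
\]
Let $\W$ be the symmetric matrix whose entries in this basis are $h_{ij}$ when $i\neq j$ and $\min(i,j)\leqslant\ell$, and zero otherwise. With $\eta=2L\sqrt{k\epsilon_\vvec}<\mu/2$, we have
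\begin{equation}\label{eq:W}
\|\W\|^2\leqslant\|\W\|_F^2\leqslant2L^2\sum_{j\leqslant\ell}\epsilon_j\leqslant2(k+1)L^2\epsilon_\vvec\leqslant\eta^2 .
\end{equation}
Each $\vvec_j$ with $j\leqslant\ell$ is an exact eigenvector of $\Hvec-\W$, with eigenvalue $h_{jj}$. By Weyl's inequality, $\Hvec-\W$ has exactly $k$ negative eigenvalues, and all its eigenvalues have modulus at least $\mu-\eta$.

If $\ell<d$, the loop ended because $|J|=k$. If $\ell=d$, the numbers $h_{jj}$ are all the eigenvalues of $\Hvec-\W$, so again $|J|=k$. Thus the vectors $\vvec_j$, $j\in J$, span the whole negative spectral subspace of $\Hvec-\W$. Multiplication by $\R$ changes the signs of the negative eigenvalues of this matrix and leaves the others unchanged. Therefore
\[
\z^\top\R\Hvec\z=\z^\top\R(\Hvec-\W)\z+\z^\top\R\W\z\geqslant(\mu-\eta)\|\z\|^2-\eta\|\z\|^2=\kappa\|\z\|^2 .\qedhere
\]
\end{proof}

\begin{remark}\label{rem:angles}
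For comparison with \cite{SZD}, we record what the same matrix says about angles. We have $(\Hvec-h_{jj}\I)\vvec_j=\W\vvec_j$ and $|h_{jj}|>\mu/2$. On the spectral subspace of $\Hvec$ whose sign is opposite to that of $h_{jj}$, the eigenvalues of $\Hvec-h_{jj}\I$ exceed $3\mu/2$ in modulus. So the component of $\vvec_j$ in that subspace has norm at most $2\|\W\vvec_j\|/(3\mu)<1/3$. In particular, a vector that fails the sign test makes an angle of more than $70^\circ$ with the unstable space, which the standing assumption of \cite{SZD} excludes.

When $\ell=k$, let $\mathcal{P}$ and $\tilde{\mathcal{P}}$ be the orthogonal projections on the exact and computed unstable spaces. They have equal rank, so \eqref{eq:W} gives
\[
\|\tilde{\mathcal{P}}-\mathcal{P}\|^2=\|(\I-\mathcal{P})\tilde{\mathcal{P}}\|^2\leqslant\sum_{j\leqslant k}\|(\I-\mathcal{P})\vvec_j\|^2\leqslant\frac{4\|\W\|_F^2}{9\mu^2}\leqslant\frac{kL^2\epsilon_\vvec}{\mu^2}.
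\]
This implies the error bound of \cite[Theorem 4.13]{SZD}; see \eqref{eq:theta}. We do not use it below.
\end{remark}

\subsection{Convergence of the saddle search with the computed directions}
Fix any $c\in(0,\kappa)$, and define
\begin{equation}\label{eq:U}
r=\min(c/M,\delta),\qquad U=B_r,\qquad U_0=B_{r_0}\quad\text{with any }r_0\in(0,r).
\end{equation}
Given $\gamma$, take $m>1$ so large that
\begin{equation}\label{eq:m}
L^2\gamma/m\leqslant2(\kappa-c),\qquad r_1:=(1+L\gamma/m)r_0<r .
\end{equation}
Then $c\alpha(n)\leqslant2c(\kappa-c)/L^2\leqslant\kappa^2/(2L^2)<1$. Let $\x(0)\in U_0$, and set
\[
\tau=\inf\{n:\x(n)\notin U\},\qquad E^\infty=\{\tau=\infty\}.
\]
By Proposition \ref{prop:termination}, the iterates are almost surely well defined up to time $\tau$, and we use none after it. We first bound the step without its noise.

\begin{proposition}[Mean step]\label{prop:mean}
Let $q(0)=1+L\alpha(0)$, and let $q(n)=\sqrt{1-c\alpha(n)}$ for $n\geqslant1$. On $\{n<\tau\}$, the vector $\y(n)=\e(n)-\alpha(n)\R(n)\nabla f(\x(n))$ satisfies
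\[
\|\y(n)\|\leqslant q(n)\|\e(n)\| .
\]
\end{proposition}

\begin{proof}
For $n=0$, use the triangle inequality and \eqref{eq:taylor}. For $n\geqslant1$, we omit the index. Proposition \ref{prop:positive}, \eqref{eq:taylor}, and $M\|\e\|\leqslant c$ give $\e^\top\R\nabla f(\x)\geqslant(\kappa-c/2)\|\e\|^2$. Hence, by \eqref{eq:m},
\[
\|\y\|^2\leqslant\big(1-(2\kappa-c)\alpha+L^2\alpha^2\big)\|\e\|^2\leqslant(1-c\alpha)\|\e\|^2 .\qedhere
\]
\end{proof}

Without noise, $\x(n)$ would therefore lie in the ball $B_{\rho(n)}$ defined below. We measure the effect of the noise by the squared distance from that ball:
\[
\rho(n)=r_0\prod_{i=0}^{n-1}q(i),\qquad D(n)=\big(\|\e(n)\|-\rho(n)\big)_+^2,
\]
where $a_+=\max(a,0)$. Note that $D(0)=0$ and that $\rho(n)\leqslant r_1$ for all $n$.

\begin{proposition}[Distance from the shrinking ball]\label{prop:ball}
On $\{n<\tau\}$,
\begin{equation}\label{eq:key}
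\EE\big(D(n+1)\,|\,\mathcal{F}(n)\big)\leqslant(1-c\alpha(n))D(n)+\sigma^2\alpha(n)^2 .
\end{equation}
\end{proposition}

\begin{proof}
Write $\e(n+1)=\y(n)-\alpha(n)\xi$. Since $\R(n)$ is orthogonal and $\mathcal{F}(n)$-measurable, $\xi$ has conditional mean zero and conditional second moment at most $\sigma^2$. Let $\p$ be the point nearest to $\y(n)$ in the ball $\{\z:\|\z\|\leqslant\rho(n+1)\}$. As $D(n+1)$ is the squared distance from $\e(n+1)$ to this ball,
\[
D(n+1)\leqslant\|\y(n)-\p-\alpha(n)\xi\|^2 .
\]
By Proposition \ref{prop:mean},
\[
\|\y(n)-\p\|^2=\big(\|\y(n)\|-q(n)\rho(n)\big)_+^2\leqslant q(n)^2D(n).
\]
The vector $\y(n)-\p$ is $\mathcal{F}(n)$-measurable, so the cross term has conditional mean zero. The left side of \eqref{eq:key} is thus at most $q(n)^2D(n)+\sigma^2\alpha(n)^2$. This is \eqref{eq:key} for $n\geqslant1$, and also for $n=0$ because $D(0)=0$.
\end{proof}

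All three parts of the convergence theorem follow from \eqref{eq:key}.

\begin{theorem}[Local high-probability convergence]\label{thm:main}
Suppose that Assumptions \ref{ass:hessian} and \ref{ass:noise} hold and that $0<c<\mu-4L\sqrt{k\epsilon_\vvec}$. Define $U$ and $U_0$ by \eqref{eq:U}. Let $\alpha(n)=\gamma/(n+m)$, where $\gamma>1/c$ and $m>1$ satisfies \eqref{eq:m}. Run \eqref{eq:outer} from any $\x(0)\in U_0$ and any orthonormal initial directions. Then, almost surely, every eigenvector search made before the iterates leave $U$ terminates, and the following statements hold.
\begin{enumerate}
\item[\rm(i)] The event $E^\infty=\{\x(n)\in U\text{ for all }n\}$ satisfies
\[
\PP(E^\infty)\geqslant1-\frac{\gamma^2\sigma^2}{(m-1)(r-r_1)^2},
\]
and the right side tends to one as $m\to\infty$.
\item[\rm(ii)] For all $n\geqslant1$,
\[
\EE\big(\|\x(n)-\x^*\|^2\mathbf{1}_{E^\infty}\big)\leqslant\frac{2\gamma^2\sigma^2}{(c\gamma-1)(n+m)}+2r_1^2\Big(\frac{m+1}{n+m}\Big)^{c\gamma}.
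\]
Hence $\EE(\|\x(n)-\x^*\|^2\,|\,E^\infty)=O(1/n)$ whenever $\PP(E^\infty)>0$.
\item[\rm(iii)] Almost surely on $E^\infty$, we have $\x(n)\to\x^*$. In particular, for every $\epsilon_\x>0$, the tolerance $\|\nabla f(\x(n))\|^2<L^2\epsilon_\x$ is met after finitely many iterations.
\end{enumerate}
\end{theorem}

\begin{proof}
Termination is Proposition \ref{prop:termination}. By \eqref{eq:key}, the process
\[
S(n)=D(\min(n,\tau))+\sigma^2\sum_{i\geqslant n}\alpha(i)^2
\]
is a nonnegative supermartingale. By \eqref{eq:steps} and $D(0)=0$, we have $S(0)\leqslant\gamma^2\sigma^2/(m-1)$.

(i) On $\{\tau\leqslant n\}$ we have $S(n)\geqslant D(\tau)\geqslant(r-r_1)^2$. Hence $(r-r_1)^2\PP(\tau\leqslant n)\leqslant\EE S(n)\leqslant S(0)$. Let $n\to\infty$. The last claim holds because $r_1\to r_0<r$ as $m\to\infty$.

(ii) Put $u_n=\EE(D(n)\mathbf{1}_{\{n<\tau\}})$ and $K=\gamma^2\sigma^2/(c\gamma-1)$. We claim that $u_n\leqslant K/(n+m)$. This is true for $n=0$, since $u_0=0$. Suppose that it is true for $n$, and write $s=n+m$. Then \eqref{eq:key} and $\{n+1<\tau\}\subset\{n<\tau\}$ give
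\[
u_{n+1}\leqslant\Big(1-\frac{c\gamma}{s}\Big)\frac Ks+\frac{(c\gamma-1)K}{s^2}=\frac{K(s-1)}{s^2}\leqslant\frac{K}{s+1},
\]
which proves the claim. Moreover, for $n\geqslant1$,
\[
\rho(n)^2\leqslant r_1^2\exp\Big(-\sum_{i=1}^{n-1}\frac{c\gamma}{i+m}\Big)\leqslant r_1^2\Big(\frac{m+1}{n+m}\Big)^{c\gamma}.
\]
Now use $\|\e(n)\|^2\leqslant2D(n)+2\rho(n)^2$ and $E^\infty\subset\{n<\tau\}$.

(iii) A nonnegative supermartingale converges almost surely \cite{williams}. Thus $D(n)$ has a limit almost surely on $E^\infty$, and this limit is zero by Fatou's lemma, because $u_n\to0$. Since $\rho(n)\to0$, we obtain $\e(n)\to0$, and then $\nabla f(\x(n))\to0$ by \eqref{eq:taylor}.
\end{proof}

It remains to check that the constants of \cite{SZD} are admissible. That paper uses
\[
Q=\max\Big(1,\frac{4}{\Delta^2},\frac1{\mu^2},\frac1{L^2}\Big),\quad
\theta=k(k!)^2(L^2Q)^k\epsilon_\vvec,\quad
c_\theta=(1-\sqrt\theta)\mu-L\theta-5L\sqrt\theta,
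\]
where $\Delta$ is the least gap between distinct negative eigenvalues of $\nabla^2f$ on $B_\delta$. It requires $c_\theta>0$, together with a further smallness condition on $\epsilon_\vvec$ that we do not need.

\begin{corollary}[{\cite[Theorem 4.20]{SZD}}]\label{cor:SZD}
Suppose that Assumptions \ref{ass:hessian} and \ref{ass:noise} hold and that $c_\theta>0$. Let $U$ be the ball of radius $r=\min(c_\theta/M,\delta)$ about $\x^*$, and let $U_0$ be the ball of radius $\sqrt{2\epsilon}$, where $4\epsilon+2\sqrt\epsilon=r^2$. Then the conclusions of Theorem \ref{thm:main} hold with $c=c_\theta$, for every $\gamma>1/c_\theta$ and all sufficiently large $m$. In particular, they hold for \cite[Algorithm 4.2]{SZD} under the standing assumption recalled in Remark \ref{rem:restart}.
\end{corollary}

\begin{proof}
Since $L^2Q\geqslant L^2/\mu^2>1$, we have
\begin{equation}\label{eq:theta}
\theta\geqslant kL^2\epsilon_\vvec/\mu^2 .
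\end{equation}
Hence $\kappa\geqslant\mu-4\mu\sqrt\theta>c_\theta$. Also $0<\sqrt{2\epsilon}<r$. Apply Theorem \ref{thm:main} with $c=c_\theta$ and $r_0=\sqrt{2\epsilon}$. Under the standing assumption, the two algorithms coincide by Remark \ref{rem:angles}.
\end{proof}

\begin{remark}
In \cite[Proposition 4.18]{SZD}, the conditional mean square error is bounded by $\bar M/((n+m)\PP(E^\infty))$, where $\bar M=2\gamma^2(G^2+\sigma^2)/(c_\theta\gamma-1)$ and $G=\max_U\|\nabla f\|>0$. Part (ii) implies this bound for all large $n$, since its second term is $o(1/n)$. For small $n$ some transient term is necessary. Indeed, if $\x(0)\neq\x^*$ and $\gamma$ are fixed, then $\bar M/(m\PP(E^\infty))\to0$ as $m\to\infty$, while the initial error does not change.
\end{remark}

\section{Conclusion and discussion}\label{sec:conclusion}
We have derived the local convergence of stochastic saddle search from a backward error estimate for the computed directions (Proposition \ref{prop:positive}) and one inequality for the distance from a shrinking ball (Proposition \ref{prop:ball}). The resulting Theorem \ref{thm:main} contains the theorem of Shi, Zhang, and Du (Corollary \ref{cor:SZD}) and has weaker hypotheses. The eigenvector tolerance need only satisfy $\epsilon_\vvec<\mu^2/(16kL^2)$, so the negative eigenvalues may cluster or cross. The Hessian samples need only a second moment, and the initial point may lie anywhere in the interior of $U$.

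Two features of the original formulation remain. The stopping tests involve the exact gradient and an exact Hessian-vector product; the sign test in Algorithm \ref{alg:inner} reuses that product. Also, the rate counts outer iterations only. Since Proposition \ref{prop:positive} depends only on the final residuals and signs, it applies to any eigensolver that passes the same tests, and it may be useful in analyzing sampled tests and the total sampling cost.

\end{document}
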